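# Isometric Embeddings between Covariant Hilbertian Metrics on Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Bousquet placed the total variation, the symmetric $\chi^2$-measure, the Jensen–Shannon divergence and the Hellinger distance in one family $D_\alpha$ of Hilbertian metrics. We ask when one of these metric spaces contains another, that is, when a change of kernel can be replaced by a transformation of the data. For the four classical metrics we give the complete answer. The total variation embeds into all of them, all of them embed into the Hellinger distance, and there is no other embedding between two of them, even after rescaling. In particular $\chi^2$ and Jensen–Shannon are incomparable. The reason is that embeddings are forced to be holomorphic, so that the Schwarz lemma applies. For the whole family we obtain two necessary conditions for embedding $D_\alpha$ into $D_\beta$, and we prove that they are sufficient once $|\alpha|$ is large in terms of $\beta$.

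## 1 Introduction

A kernel method for histograms involves two choices: how the data are transformed, and which kernel is applied afterwards. Hein and Bousquet [7] organized the second choice. By extending a family of Topsøe and Fuglede to negative parameters they obtained a one-parameter family $D_\alpha$ of Hilbertian metrics, in which they selected $\alpha$ by cross-validation.

We ask how far the second choice can be absorbed into the first. Is there a map $T$ from probability measures to probability measures with
$$D_\beta(TP,TQ)=D_\alpha(P,Q)\quad\text{for all }P,Q\,?$$
The map may be nonlinear and may enlarge the sample space. We also allow a constant factor, since an SVM can absorb it into its penalty constant.

Embeddings of these metrics into Hilbert space are well understood [5, 6, 10]. The $\chi^2$, Jensen–Shannon and Hellinger metrics agree up to constant factors [9]. Abdullah et al. [1] obtain approximate embeddings of finite sets by shrinking them into a nearly Euclidean part of the simplex. Work on exact isometries of spaces of measures, surveyed in [11], has the same metric on both sides. To our knowledge exact embeddings between different members of the family have not been studied.

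The closest model is the theorem that $L_q$ embeds isometrically into $L_p$ for $1\le p\le q\le2$ [3]. The four classical kernels are ordered pointwise, so one might expect a similar chain here. We show that this expectation fails:

- The $\chi^2$-metric embeds into no other member of the family except the Hellinger distance, and Jensen–Shannon does not embed into $\chi^2$.
- The metrics with negative parameter, which were added in [7], do form a chain among themselves.
- A metric $D_\beta$ with $\beta>0$ contains one of these added metrics if and only if $\beta<1$. Jensen–Shannon is exactly the borderline.

Section 2 fixes the notation. Section 3 reduces arbitrary embeddings to transformations which act on each bin separately. Section 4 derives two obstructions for general covariant kernels, and Section 5 constructs embeddings. Section 6 collects the results for the family and states what remains open.

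## 2 Covariant Kernels and their Spectral Measures

By Fuglede's theorem ([5], [7, Corollary 3.1]), the continuous one-homogeneous positive definite kernels on $\mathbb R_+$ with $k(x,x)=x$ are the functions
$$k(x,y)=\int_{\mathbb R}x^{1/2+i\lambda}\,y^{1/2-i\lambda}\,d\kappa(\lambda),$$
where the *spectral measure* $\kappa$ is a symmetric probability measure. All kernels $k,k'$ below are of this form, and primes mark the objects belonging to $k'$. The covariant kernel and metric on the set $\mathcal M_+^1(\mathcal X)$ of probability measures are
$$K(P,Q)=\int k(p,q)\,d\mu,\qquad D^2=2-2K,$$
where $p,q$ are densities with respect to any dominating measure $\mu$.

We write $\phi(x)\in L_2(\kappa)$ for the function $\lambda\mapsto x^{1/2+i\lambda}$, with $\phi(0)=0$. We call $k$ *strict* if the vectors $\phi(x)$, $x>0$, are linearly independent. This holds whenever $\kappa$ has a density, since a nonzero exponential polynomial has isolated zeros.

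For $\alpha\in(-\infty,-1]\cup[\frac12,\infty]$ put
$$k_\alpha(x,y)=\Big(\frac{x^\alpha+y^\alpha}2\Big)^{1/\alpha}\ \ (\alpha<0),\qquad k_\alpha(x,y)=\frac{x+y-(x^\alpha+y^\alpha)^{1/\alpha}}{2-2^{1/\alpha}}\ \ (\alpha>0),$$
with limits taken at $\alpha=1$ and $\alpha=\infty$. Up to normalization $D_\alpha$ is the metric $D_{\alpha|1}$ of [7]. The values $\alpha=\infty,-1,1,\frac12$ correspond to total variation, $\chi^2$, Jensen–Shannon and Hellinger.

The next lemma rests on standard integral formulas [2]. The spectral densities of the classical cases appear in [6, 10].

**Lemma 2.1** *Let $g_\alpha(t)=e^{-t^{|\alpha|}}$ for $\alpha<0$, $g_\alpha(t)=1-e^{-t^{-\alpha}}$ for $\frac12<\alpha<\infty$, and $g_\infty=1_{[0,1]}$. Then for some $C_\alpha>0$*
$$k_\alpha(x,y)=C_\alpha\int_0^\infty g_\alpha(t/x)\,g_\alpha(t/y)\,dt.\tag{1}$$
*For $\alpha\ne\frac12$ the spectral measure $\kappa_\alpha$ has a density. If $\alpha$ is also finite, this density is proportional to*
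$$\Big|\Gamma\Big(-\frac{1/2+i\lambda}{\alpha}\Big)\Big|^2\asymp(1+|\lambda|)^{-1-1/\alpha}\,e^{-\pi|\lambda/\alpha|}.\tag{2}$$

**Proof:** For $\alpha<0$ and $\alpha=\infty$, (1) is immediate. Otherwise substitute $r=t^{-\alpha}$ and use, with $s=1/\alpha$,
$$\int_0^\infty(1-e^{-ru})(1-e^{-rv})\,r^{-1-s}dr=\Gamma(-s)\big((u+v)^s-u^s-v^s\big).$$
This holds for $0<s<1$ and extends analytically to $0<s<2$. By the Plancherel theorem for the Mellin transform, the spectral density is proportional to $|\int g_\alpha(t)t^{-1/2+i\lambda}dt|^2$. This is a Gamma integral, and Stirling's formula gives (2). □

**Definition 2.1** *The width of $k$ is $a(k)=\sup\{b\ge0:\int e^{b|\lambda|}d\kappa<\infty\}$.*

Thus $a(k_{1/2})=\infty$ and $a(k_\infty)=0$, and $a(k_\alpha)=\pi/|\alpha|$ in all other cases.

## 3 Embeddings versus Bin-wise Transformations

Let $\mathcal P$ be the set of histograms, that is, finitely supported probability measures on $\mathbb N$.

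**Definition 3.1** *$D$ embeds into $D'$ with factor $\sigma>0$ if there are a measurable space $\mathcal Y$ and a map $T:\mathcal P\to\mathcal M_+^1(\mathcal Y)$ with $D'(TP,TQ)^2=\sigma D(P,Q)^2$. We write $k\preceq k'$ if there are measurable functions $m_x\ge0$, $x\in\mathbb R_+$, on a $\sigma$-finite measure space $(\Omega,\nu)$ such that*
$$k(x,y)=\int_\Omega k'(m_x,m_y)\,d\nu.\tag{3}$$

Taking $x=y$ in (3) gives $\int m_x\,d\nu=x$. So if $k\preceq k'$, sending $(p_n)$ to the density $m_{p_n}(\omega)$ on $\mathbb N\times\Omega$ is an embedding with factor 1. The converse is less obvious, because a general map may mix the bins and shrink the whole space.

**Theorem 3.1** *If $k'$ is strict, the following are equivalent:*

*(a) $k\preceq k'$;*

*(b) $D$ embeds into $D'$ with some factor;*

*(c) every Gram matrix of $K$ on $\mathcal P$ is a limit of Gram matrices of $K'$.*

The proof uses two lemmas. Let $\mathcal C_d$ be the convex cone generated by the matrices $[k'(y_i,y_j)]$, $y\in\mathbb R_+^d$. It is closed, because the generators of trace one form a compact set. Hence it contains $[\int k'(f_i,f_j)]$ for all integrable $f_1,\dots,f_d\ge0$.

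**Lemma 3.1** *Let $(N_{ij})_{i,j\ge1}$ have positive diagonal, and suppose $(N_{ij})_{i,j\le d}\in\mathcal C_d$ for every $d$. Then $N_{ij}=\int k'(f_i,f_j)\,d\nu$ for some finite measure $\nu$ and functions $f_i\ge0$.*

**Proof:** Put $w_i=2^{-i}/N_{ii}$. The set $\Omega=\{y\in\mathbb R_+^{\mathbb N}:\sum w_iy_i\le1\}$ is compact in the product topology. By homogeneity there is a measure $\nu_d$ on $\{\sum w_iy_i=1,\ y_i=0\text{ for }i>d\}$ with $N_{ij}=\int k'(y_i,y_j)d\nu_d$ for $i,j\le d$. Its mass is $\sum_{i\le d}w_iN_{ii}\le1$. Take a weak limit point. □

**Lemma 3.2** *Let $y_{ab}=y_{ba}$ be defined for distinct $a,b$ in an infinite set. Suppose that $\{y_{ab},y_{a'b'}\}=\{y_{ab'},y_{a'b}\}$ whenever $a,a',b,b'$ are distinct. Then $y$ is constant after removal of at most two indices.*

**Proof:** The assumption gives the following rule: if $y_{ab}\ne y_{a'b}$, then $y_{ab'}=y_{ab}$ for all $b'\notin\{a,a'\}$.

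If $y$ is not constant, there are $a,a',b$ with $y_{ab}\neq y_{a'b}$. By the rule this inequality holds for every $b\notin\{a,a'\}$. For distinct $b,c\notin\{a,a'\}$, the value $y_{cb}$ therefore differs from $y_{ab}$ or from $y_{a'b}$. By the rule again, $y_{cb'}=y_{cb}$ for all $b'\notin\{a,a',c\}$. Together with symmetry this proves the claim. □

**Proof of Theorem 3.1:** We have seen that (a) implies (b) and (c). Conversely, each of (b) and (c) gives an embedding of the countably many histograms with rational weights, with some factor $\sigma$. For (c) this is Lemma 3.1. Write the images as densities $f_P$ with respect to one finite measure $\nu$.

For a finitely supported measure $A=(A_n)$ let $\Phi(A)=(\phi(A_n))_n$. Regard the feature spaces as real Hilbert spaces. The map $\Phi(P)\mapsto\phi'(f_P)\in L_2(\nu\otimes\kappa')$ multiplies distances by $\sqrt\sigma$. It therefore extends to an affine similarity $S$ on the closed affine hull of the $\Phi(P)$. Since $k'$ is strict,
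$$\phi'(y_1)+\phi'(y_2)=\phi'(y_3)+\phi'(y_4)\quad\Longrightarrow\quad\{y_1,y_2\}=\{y_3,y_4\}.\tag{4}$$

We first extend the embedding to measures $A$ with rational weights and mass $|A|<1$. For distinct $a,b$ outside the support of $A$ put
$$P_{ab}=A+\tfrac12(1-|A|)(\delta_a+\delta_b).$$
For distinct indices, $\Phi(P_{ab})+\Phi(P_{a'b'})=\Phi(P_{ab'})+\Phi(P_{a'b})$. Apply $S$, then (4) and Lemma 3.2. At almost every point the sequence $f_{P_{2n,2n+1}}$ is eventually constant, and we call its limit $f_A$. Also $\Phi(P_{2n,2n+1})$ converges weakly to $\Phi(A)$. Weak and pointwise limits of a bounded sequence in $L_2$ agree. Thus $\Phi(A)$ lies in the domain of $S$, and $S\Phi(A)=\phi'(f_A)$. This includes $A=0$.

If $A,B$ have disjoint supports and $|A|+|B|<1$, then $\Phi(A+B)+\Phi(0)=\Phi(A)+\Phi(B)$. By (4), almost everywhere one of $f_A,f_B$ equals $f_0$. Fix rationals $0<x_1,\dots,x_d<\frac12$. The sets
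$$\Omega_l=\{f_{x_i\delta_l}\ne f_0\text{ for some }i\}$$
are then disjoint up to null sets, so $\int_{\Omega_l}f_0\,d\nu\to0$.

The vectors $\phi'(f_{x_i\delta_l})-\phi'(f_0)$ have Gram matrix $\sigma[k(x_i,x_j)]$. They differ from $\phi'(f_{x_i\delta_l}1_{\Omega_l})$ by a vector of squared norm $\int_{\Omega_l}f_0\,d\nu$. Letting $l\to\infty$ gives $[k(x_i,x_j)]\in\mathcal C_d$. Homogeneity and Lemma 3.1 now give (3) for rational $x,y$.

Finally, $x\mapsto\phi'(m_x)$ has the same distances as $\phi$, so it extends continuously to real $x$. The limits are again of the form $\phi'(m_x)$, because the curve $\phi'(\mathbb R_+)$ is closed and a subsequence converges almost everywhere. □

## 4 Obstructions to Embeddings

No regularity of $x\mapsto m_x$ is assumed in (3). We now show that it is automatic. Let $S_a=\{t\in\mathbb C:|\operatorname{Im}t|<a/2\}$ and
$$N_k(t)=\int|e^{(1/2+i\lambda)t}|^2\,d\kappa(\lambda).$$

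**Proposition 4.1** *Let $k\preceq k'$, with $a=a(k)>0$ and $a'=a(k')<\infty$. Then one can arrange in (3) that $m_{e^t}(\omega)=e^{L_\omega(t)}$, where $L_\omega$ is holomorphic on $S_a$, real on $\mathbb R$, and satisfies $|\operatorname{Im}L_\omega|\le a'/2$. Moreover*
$$N_k(t)=\int N_{k'}(L_\omega(t))\,d\nu(\omega),\qquad t\in S_a.\tag{5}$$

**Proof:** By (3) there is a linear isometry $L_2(\kappa)\to L_2(\nu\otimes\kappa')$ taking $\phi(x)$ to $\phi'(m_x)$. The curve $t\mapsto\phi(e^t)$ extends holomorphically to $S_a$. Let $F(t)$ be its image, so that $\|F(t)\|^2=N_k(t)$.

There is a version $F(t;\omega,\xi)$ which is holomorphic in $t$ for almost every $(\omega,\xi)$. To obtain it, map $S_a$ conformally onto a disc or the plane and expand in a power series. The bounds $\sum\|F_n\|^2r^{2n}<\infty$ give pointwise convergence by Fubini's theorem.

Fix $\omega$ outside a null set. For almost every $\xi$ we have $F(t;\omega,\xi)=m_{e^t}(\omega)^{1/2+i\xi}$ at all rational $t$. The holomorphic function $m(t)=F(t;\omega,\xi)\overline{F(\bar t;\omega,\xi)}$ is therefore independent of $\xi$, and $F=m^{1/2+i\xi}$ on $\mathbb R$. Discard those $\omega$ for which $m\equiv0$. For the others,
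$$\frac{\partial_tF}{F}=\Big(\frac12+i\xi\Big)\frac{\partial_t m}{m}$$
holds on a real interval, hence on $S_a$. Since $a'<\infty$, we may take $\xi\ne0$. Both logarithmic derivatives have integer residues, so $m$ has no zeros.

Thus $m=e^{L}$ and $F=e^{(1/2+i\xi)L}$, which gives (5). For almost every $\omega$, the function $F(t;\omega,\cdot)$ lies in $L_2(\kappa')$ for a dense set of $t$. This means $\int e^{-2\xi\operatorname{Im}L(t)}d\kappa'(\xi)<\infty$, and so $|\operatorname{Im}L|\le a'/2$. □

### 4.1 Obstruction I: the Width

**Theorem 4.1** *Let $k\preceq k'$, with $a(k)>0$ and $a(k')<\infty$. Then $a(k)<a(k')$ or $k=k'$.*

**Proof:** Suppose $a\ge a'$. If $a'=0$, each $L_\omega$ is constant. Otherwise $L_\omega$ maps $S_{a'}$ into itself and preserves the real axis. The hyperbolic metric of a strip has constant density along that axis, so the Schwarz–Pick lemma shows that $L_\omega$ is 1-Lipschitz on $\mathbb R$.

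In both cases $m_x\le(x/y)m_y$ for $x\ge y>0$. The two sides have the same integral, so they agree almost everywhere. Hence $m_x=xm_1$, and (3) gives $k=k'$. □

The $\chi^2$ and Jensen–Shannon kernels both have width $\pi$. So neither metric embeds into the other.

### 4.2 Obstruction II: Growth at the Boundary

If $0<a=a(k)<\infty$, the function $t_a(w)=\frac a\pi\log\frac{1+w}{1-w}$ maps the unit disc onto $S_a$. Define
$$J_k(r)=\frac1{2\pi}\int_0^{2\pi}N_k\big(t_a(re^{i\psi})\big)\,d\psi,\qquad0\le r<1.$$

**Theorem 4.2** *If $k\preceq k'$ and both widths are positive and finite, then $J_k\le J_{k'}$.*

**Proof:** We use Littlewood's subordination theorem [4, Theorem 1.7]. If $F$ is holomorphic on the disc and $\varphi$ is a holomorphic self-map of the disc fixing $0$, then on each circle $|w|=r$ the mean of $|F\circ\varphi|^2$ is at most that of $|F|^2$.

By Proposition 4.1, $L_\omega\circ t_a-L_\omega(0)=t_{a'}\circ\varphi$ for such a map $\varphi$. Apply the theorem to $F=e^{(1/2+i\xi)t_{a'}}$ and integrate over $\xi$. The mean of $N_{k'}\circ L_\omega\circ t_a$ is then at most $e^{L_\omega(0)}J_{k'}(r)$. Now use (5) and $\int e^{L_\omega(0)}d\nu=1$. □

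**Lemma 4.1** *Write $J_\alpha=J_{k_\alpha}$. As $r\to1$,*
$$J_\alpha(r)\asymp\begin{cases}(1-r)^{1/\alpha},&\alpha\le-1,\\(1-r)^{1-1/\alpha},&\frac12<\alpha<1,\\ \log\frac1{1-r},&\alpha=1,\end{cases}$$
*and $J_\alpha(r)\to2/(2-2^{1/\alpha})$ for $1<\alpha<\infty$. In all these cases $J_\alpha(r)>2$ for $r$ near 1.*

**Proof:** Put $u=\frac{1+w}{1-w}$, so that $e^{t_a(w)}=u^{1/|\alpha|}$. For $\alpha<0$, analytic continuation of $k_\alpha$ gives
$$N_{k_\alpha}=(\operatorname{Re}u^{-1})^{1/\alpha}=\Big(\frac{1-r^2}{|1+w|^2}\Big)^{1/\alpha}.$$
For $\alpha>\frac12$, (2) shows that $\int e^{\pi|\lambda|/\alpha}d\kappa_\alpha<\infty$. Hence $N_{k_\alpha}\asymp|u|^{1/\alpha}$. The three estimates follow by integration.

For $\alpha>1$ we have $(2-2^{1/\alpha})N_{k_\alpha}=2\operatorname{Re}(u^{1/\alpha})-(2\operatorname{Re}u)^{1/\alpha}$. The first term has mean 2. The mean of the second tends to 0, since $\operatorname{Re}u$ is the Poisson kernel and $1/\alpha<1$. □

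## 5 Construction of Embeddings

The functions $m_x(\omega)$ constructed here are jointly measurable. They therefore embed not only histograms but all measures dominated by a fixed $\sigma$-finite measure.

### 5.1 Explicit Embeddings

**Proposition 5.1** *We have $k_\alpha\preceq k_\beta$ if $\alpha=\infty$, if $\beta=\frac12$, or if $\alpha<\beta\le-1$.*

**Proof:** Assume $\alpha\neq\beta$ and take Lebesgue measure on $\Omega=(0,\infty)$. In the first case use the familiar map $m_x=1_{[0,x]}$. In the second use $m_x(t)=C_\alpha g_\alpha(t/x)^2$ and (1). In the third put
$$m_x(t)=c\,\big(1+(x/t)^\alpha\big)^{1/\beta}.$$
This is integrable because $\alpha/\beta>1$, so we can choose $c$ with $\int m_x\,dt=x$. The identity $k_\beta(m_x,m_y)=m_{k_\alpha(x,y)}$ then gives (3). □

### 5.2 Embeddings near the Total Variation

**Theorem 5.1** *Let $\beta\ne\frac12$ be finite. Then $k_\alpha\preceq k_\beta$ for all sufficiently large $\alpha>0$. If $\frac12<\beta<1$, this also holds for all $\alpha<0$ with $|\alpha|$ sufficiently large.*

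We smooth the embedding of the total variation and fill the remaining gap with oscillations, an idea that goes back to Nash [8]. Strong oscillations supply the leading term of the tail (2). Weak oscillations supply the rest exactly.

**Notation.** Put
$$s=1/|\alpha|,\qquad\theta=-1/\alpha,\qquad z=\tfrac12+i\xi,\qquad\zeta=\tfrac s2+i\lambda.$$
For a real quantity $U_\xi$ we write $\bar U=\int U_\xi\,d\kappa_\beta(\xi)$.

Given a *profile* $m:\mathbb R\to\mathbb R_+$, take $m_x(v)=m(v+s^{-1}\log x)$ and $d\nu=se^{-sv}dv$. The right side of (3) becomes $\sqrt{xy}\,\Psi_m(s^{-1}\log\frac xy)$, where
$$\Psi_m(\tau)=\int k_\beta\big(m(v+\tfrac\tau2),m(v-\tfrac\tau2)\big)\,se^{-sv}dv.$$
Define
$$\langle A\rangle(\tau)=\frac s\pi\int_0^\infty\frac{A(\lambda)\cos\lambda\tau}{\lambda^2+s^2/4}\,d\lambda,\qquad f=\big\langle|\Gamma(1\pm\zeta)|^2\big\rangle,$$
where $\pm$ is the sign of $\theta$. By (2) it suffices to write $f$ as a mixture of functions $\Psi_m$ with nonnegative weights. We will divide all functions by
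$$E=\big\langle|\Gamma(1+2\zeta)|^2\big\rangle=\Gamma(1+2s)\big(2\cosh\tfrac\tau4\big)^{-2s}.$$

The quotients will have the form
$$[c,h](\tau)=c+\int_0^\infty h(\lambda)e^{-\pi\lambda}\cos\lambda\tau\,d\lambda.$$
For $0<\delta\le\frac14$ let $\mathcal B$ be the Banach space of such functions with norm $|c|+\|h\|$, where $\|h\|=\sup(1+\lambda)^{1+\delta}|h(\lambda)|$. Call $[c,h]$ *rapid* if its *size* $|c|+\sup e^\lambda|h(\lambda)|$ is finite. Let $p_\theta(\lambda)=(1+\lambda)^{\theta-1}$.

Products correspond to convolutions in $\lambda$. Split the convolution integral according to whether the frequency of a rapid factor $e$ exceeds $\lambda/2$ in absolute value. This shows that multiplication by $e$ is bounded on $\mathcal B$, and that for $s\le\frac14$
$$e\cdot\big[0,\,p_\theta+O((1+\lambda)^{-3/2})\big]=\big[0,\,e(i\pi)\,p_\theta+O((1+\lambda)^{-3/2})\big].\tag{6}$$
In both statements the bounds are proportional to the size of $e$.

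**The smoothed step.** Let $b(v)=(1+e^{-\gamma v})^{-1}$ and
$$G_\xi(\tau)=\operatorname{Re}\int b(v+\tfrac\tau2)^z\,b(v-\tfrac\tau2)^{\bar z}\,se^{-sv}dv,$$
so that $\Psi_b=\bar G$.

**Lemma 5.1** *Fix a sufficiently small $\gamma>0$. As $s\to0$:*

*(i) $G_\xi/E=1+se_\xi$, where $e_\xi$ is rapid of size $O(|z|^2e^{6\gamma|\xi|})$.*

*(ii) $(f-\bar G)/E=s[O(1),h_s]$, where $h_s=d_sp_\theta+O((1+\lambda)^{-3/2})$ and $d_s\to2$. Moreover $h_s$ converges locally uniformly on $[0,\infty)$ to a strictly positive continuous function $h_0$.*

**Proof:** Put $M_z(\zeta)=\int\partial_v(b^z)e^{-\zeta v}dv$, so that $M_z(0)=1$. Integration by parts and Plancherel's theorem give $G_\xi=\langle A_\xi\rangle$ with
$$A_\xi=\tfrac12\big(|M_z(\zeta)|^2+|M_{\bar z}(\zeta)|^2\big).$$
On $|\operatorname{Im}v|\le3$ we have $|\arg b|\le3\gamma$, and $\partial_v(b^z)=z\gamma b^z(1-b)$ decays at least like $e^{-\gamma|v|/2}$. Shifting the contour shows that $A_\xi$ extends to an even holomorphic function on $|\operatorname{Im}\lambda|\le\gamma/8$, with
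$$|A_\xi(\lambda)|\le C|z|^2e^{6\gamma|\xi|}e^{-6|\lambda|}.\tag{7}$$

Let $A_E$ be the function defining $E$, and let $A$ be either $A_\xi$ or the function defining $f$. Then $c=A(is/2)/A_E(is/2)$ equals $1+O(s|z|)$ in the first case and $1+O(s)$ in the second. We have
$$\langle A\rangle=cE+s\int_0^\infty R(\lambda)\cos\lambda\tau\,d\lambda,\qquad R=\frac{A-cA_E}{\pi(\lambda^2+s^2/4)}.$$
The function $R$ is holomorphic in the strip, and the maximum principle bounds it near 0 uniformly in $s$.

Write $1/E=\cosh(\gamma\tau/16)\,e(\tau)$. The factor $e$ is holomorphic and decays exponentially on $|\operatorname{Im}\tau|\le6$, uniformly for small $s$. So it is rapid of bounded size. Multiplication by $\cosh(\gamma\tau/16)$ replaces $R(\lambda)$ by $\operatorname{Re}R(\lambda+i\gamma/16)$. Now (i) follows from (7).

For $f$, Stirling's formula gives $R(\lambda)=2\lambda^{\theta-1}e^{-\pi\lambda}(1+O(1/|\lambda|))$ as $\operatorname{Re}\lambda\to\infty$ in the strip. By (6) and (i) we obtain the expansion in (ii), with $d_s=2/E(i\pi)\to2$. Since $E\to1$, dominated convergence gives $h_s\to h_0$, where
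$$h_0(\lambda)=\frac{e^{\pi\lambda}}{\pi\lambda^2}\Big(\frac{\pi\lambda}{\sinh\pi\lambda}-\chi(\lambda/\gamma)\Big),\qquad \chi(\lambda/\gamma)=\iint e^{i\lambda(v-v')}\,\partial_v\partial_{v'}k_\beta(b(v),b(v'))\,dv\,dv'.$$

The function $\chi$ does not depend on $\gamma$, and $\chi(0)=1$. The mixed derivative is nonnegative by (1), since $g_\beta$ is decreasing. So $\chi$ is the characteristic function of a probability density, and it decays exponentially by (7). Hence $\chi(\lambda)\le e^{-c\min(\lambda^2,\lambda)}$ for some $c>0$. On the other hand $\pi\lambda/\sinh\pi\lambda\ge e^{-C\min(\lambda^2,\lambda)}$. For small $\gamma$ this gives $h_0>0$, also at $\lambda=0$. □

**Oscillations.** For each $\lambda>0$ let $\Pi$ be a positive, even, $2\pi$-periodic function depending on $\lambda$. Put $\epsilon=e^{-\pi\lambda/2}$. Let $\Pi_j$ be the $j$-th Fourier coefficient of $\Pi^z$, and put $c_j(\lambda,\xi)=\epsilon^{-2j}|\Pi_j|^2$.

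We mix the profiles $b(v)\Pi(\lambda v+\psi)$ over a uniform phase $\psi$ and over $\lambda$ with a density $\mu$ of total mass $|\mu|$. Call the resulting mixture $\Psi$. Averaging over $\psi$ multiplies $G_\xi$ by $\sum_{j\in\mathbb Z}|\Pi_j|^2\cos j\lambda\tau$. Therefore
$$\Delta:=\frac{\Psi-|\mu|\bar G}E=\int(1+se_\xi)\Big[\int(c_0-1)\mu\,d\lambda,\ H_\xi\Big]\,d\kappa_\beta(\xi),\tag{8}$$
where
$$H_\xi(y)=2\sum_{j\ge1}\frac1j\,c_j(y/j,\xi)\,\mu(y/j).$$

**Lemma 5.2** *In either case of Theorem 5.1 there are $\delta\in(0,\frac14]$, constants $c,C>0$, and a weight $W(\xi)=e^{a_0|\xi|}$ with $0<a_0<\pi/|\beta|$, with the following property. For all large $\Lambda$ and small $s$ one can choose $\Pi$ and $\mu\ge0$ such that $|\int(c_0-1)\mu\,d\lambda|\le CsW$, $H_\xi=0$ on $[0,\Lambda)$, and*
$$H_\xi(y)=\frac{2s}y\big(U_\xi X^\theta-V_\xi(y)X^{-\delta}\big)\qquad\text{for }X=y/\Lambda\ge1.$$
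*Here $|U_\xi|,|V_\xi|\le CW$, $\ \bar U\ge c$, $\ \bar V(y)\ge c$, and $|\mu|\le(1-c)\bar U$.*

**Proof:** *The case $\alpha>0$.* By Lemma 4.1 choose $r<1$ with $J_\beta(r)>2$. Put
$$B(w)=\Big(\frac{1+rw}{1-rw}\Big)^{1/|\beta|},\qquad B(w)^z=\sum_{j\ge0}B_jw^j,\qquad\Pi(\psi)=|B(\epsilon e^{i\psi})|^2.$$
Parseval's identity gives $\sum_{j\ge1}\int|B_j|^2d\kappa_\beta=J_\beta(r)-1>1$. Choose $a_0<\pi/|\beta|$ larger than the maximum of $2|\arg B|$ on $|w|\le r^{-1/2}$.

The number $\epsilon^{-j}\Pi_j$ is the $j$-th Laurent coefficient of $B(w)^zB(\epsilon^2/w)^z$. Cauchy's estimate on $|w|=r^{-1/2}$ gives, for large $\lambda$,
$$|B_j|^2=O(r^jW),\qquad c_j=|B_j|^2+O(e^{-\pi\lambda}r^jW).$$
Take $\delta=\frac14$ and
$$\mu(\lambda)=\frac s\lambda\big((\Lambda/\lambda)^s-(\Lambda/\lambda)^\delta\big)1_{\lambda\ge\Lambda},$$
so that $|\mu|\le1$. Since $\sum_jr^je^{-\pi y/j}=O(1/y)$, the formula for $H_\xi$ holds with
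$$U_\xi=\sum_{j\ge1}|B_j|^2j^s,\qquad V_\xi=X^\delta\sum_{j\ge1}|B_j|^2\min\{(j/X)^s,(j/X)^\delta\}+O(W/\Lambda).$$
The main term of $V_\xi$ lies between $|B_1|^2$ and $\sum|B_j|^2j^\delta$. Also $\bar U\ge J_\beta(r)-1>1$ and $B_0=1$. All claims follow.

*The case $\alpha<0$, $\frac12<\beta<1$.* Choose $\pi<a_0<\pi/\beta$, and put
$$\Pi(\psi)=\Big(\frac{1-\epsilon^2}{|1-\epsilon e^{i\psi}|^2}\Big)^{1+s},\qquad q=(1+s)z.$$
The binomial series and Pfaff's transformation give
$$\Pi_j=\epsilon^j\,\frac{(q)_j}{j!}\ {}_2F_1\Big(q,1-q;\,j+1;\,\frac{\epsilon^2}{\epsilon^2-1}\Big).$$
We have $(j+1)_n\ge(j+1)\,n!$ for $n\ge1$. So for small $\epsilon$ the last factor differs from 1 by at most $(1-2\epsilon)^{-2-2|q|}/(j+1)$.

The product formula $|\Gamma(x+iy)|^2=\Gamma(x)^2\prod_{n\ge0}(1+y^2/(x+n)^2)^{-1}$ gives, for $j\ge1$,
$$|(q)_j/j!|^2=|\Gamma(q)|^{-2}j^{s-1}\big(1+O(|z|^2/j)\big).$$
Also $|\Gamma(q)|^{-2}=O(e^{\pi(1+s)|\xi|})$. Hence for large $\lambda$ and small $s$,
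$$c_0=O(W),\qquad c_j=j^{s-1}\big(|\Gamma(q)|^{-2}+O(W/j)\big).$$

Take $\mu(\lambda)=\frac{s\delta}\lambda(\Lambda/\lambda)^\delta1_{\lambda\ge\Lambda}$, so that $|\mu|=s$. Uniformly for $s\le\delta\le\frac14$,
$$\sum_{j\le X}j^{s+\delta-1}=\frac{X^{s+\delta}-1}{s+\delta}+O(1).$$
Thus the formula for $H_\xi$ holds with
$$U_\xi=\frac\delta{s+\delta}|\Gamma(q)|^{-2},\qquad V_\xi=U_\xi+O(\delta W).$$
Since $\bar U$ is bounded below independently of $\delta$, a small $\delta$ gives all claims. □

**Proof of Theorem 5.1:** Take $W$ and $\delta$ from Lemma 5.2. Fix $\gamma$ so small that Lemma 5.1 holds and $|z|^2e^{6\gamma|\xi|}W$ is $\kappa_\beta$-integrable. We will then choose $\Lambda$, an amplitude $\eta$, and $s$, in this order.

*Step 1: removing the tail.* Let $\mu_1,\Psi_1,\Delta_1$ come from Lemma 5.2. The function $H_\xi/s$ equals $2U_\xi\Lambda^{-\theta}p_\theta$ plus a term of norm $O_\Lambda(W)$. By (6) and (8),
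$$\Delta_1=s\big[O(1),\ \bar H/s+d'p_\theta+h'\big],$$
where the number $d'$ and the norm $\|h'\|$ are $O_\Lambda(s)$. Define $t$ by $d_s=t(2\bar U\Lambda^{-\theta}+d')$. Then $t\bar U\to1$ as $s\to0$. Write
$$(f-\bar G)/E-t\Delta_1=s[O(1),h^*].\tag{9}$$
On $[0,\Lambda)$ we have $h^*\to h_0$ uniformly. For $y\ge\Lambda$ the leading terms cancel, leaving
$$h^*(y)=\frac{2t\bar V(y)}yX^{-\delta}+O(y^{-3/2})+O_\Lambda(s)\,y^{-1-\delta}.$$
For small $s$ the constant in the middle term is independent of $\Lambda$, while $y^{-1}X^{-\delta}\ge\Lambda^{1/2}y^{-3/2}$. So we can fix $\Lambda$ large enough that, for some $c',C'>0$ and all small $s$,
$$c'\le(1+y)^{1+\delta}h^*(y)\le C'\qquad(y\ge0).\tag{10}$$

*Step 2: exact correction.* Now use $\Pi(\psi)=\exp(2\eta\epsilon\cos\psi)$, for which
$$\Pi_j=\sum_{n\ge0}\frac{(\eta\epsilon z)^{j+2n}}{n!\,(n+j)!}.$$
For small $\eta$, uniformly in $\lambda>0$,
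$$c_0=1+O(\eta^2W),\qquad c_1=\eta^2|z|^2+O(\eta^4W),\qquad\sum_{j\ge2}j\sup_\lambda c_j=O(\eta^4W).$$
Given $h$ with $\|h\|<\infty$, of either sign for now, put $\mu_2=h/(2\eta^2\int|z|^2d\kappa_\beta)$. Let $\Psi_2$ and $\Delta_2(h)$ be the corresponding terms in (8). Since $\|j^{-1}h(\cdot/j)\|\le j^\delta\|h\|$, we get
$$\Delta_2(h)=[\ell(h),h]+O\big((\eta^2+s)\|h\|\big)\quad\text{in }\mathcal B,$$
where $\ell$ is a linear functional bounded independently of $\eta$ and $s$. Also $\bar G/E=1+O(s)$ in $\mathcal B$.

The linear map $(t',h)\mapsto t'\bar G/E+\Delta_2(h)$ is therefore an $O(\eta^2+s)$ perturbation of $(t',h)\mapsto[t'+\ell(h),h]$. The latter has a uniformly bounded inverse. By a Neumann series there are $t',h$ for which $t'\bar G/E+\Delta_2(h)$ equals (9), and they satisfy
$$t'=O(s),\qquad\|h-sh^*\|=O\big(s(\eta^2+s)\big).$$
By (10) we can fix $\eta$ so that $h\ge0$ for all small $s$. Multiplying by $E$ gives
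$$f=\big(1+t'-t|\mu_1|-|\mu_2|\big)\Psi_b+t\Psi_1+\Psi_2.$$
Here $t|\mu_1|\le1-c+o(1)$ and $|\mu_2|=O(s/\eta^2)$. So all weights are nonnegative for small $s$. □

## 6 Consequences for the Family

**Theorem 6.1** *Let $\alpha\ne\beta$ belong to $(-\infty,-1]\cup[\frac12,\infty]$.*

*(i) If $\alpha=\infty$, $\beta=\frac12$, or $\alpha<\beta\le-1$, then $D_\alpha$ embeds isometrically into $D_\beta$.*

*(ii) Let $\alpha\ne\infty$ and $\beta\ne\frac12$. If $D_\alpha$ embeds into $D_\beta$ with any factor, then*
$$|\alpha|>|\beta|,\qquad\text{and}\qquad\frac1\alpha+\frac1\beta\ge1\ \text{ in case }\alpha<0<\beta.$$

*(iii) For each finite $\beta\ne\frac12$ there is $\alpha_0$ such that, for $\alpha_0\le|\alpha|<\infty$, the conditions in (ii) are sufficient for an isometric embedding.*

**Proof:** Part (i) is Proposition 5.1. In (ii), $k_\beta$ is strict by Lemma 2.1, so Theorem 3.1 gives $k_\alpha\preceq k_\beta$. Theorem 4.1 gives the first condition. Theorem 4.2 and Lemma 4.1 give the second. In (iii), the second condition forces $\beta<1$ when $\alpha<0<\beta$. So every case is covered by Theorem 5.1 or by (i). □

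Parts (i) and (ii) decide all pairs of classical metrics.

Table 1: Does the metric of the row embed into the metric of the column? Each "yes" holds with factor 1, and each "no" holds for every factor.

| | total variation | $\chi^2$ | Jensen–Shannon | Hellinger |
|---|---|---|---|---|
| total variation | yes | yes | yes | yes |
| $\chi^2$ | no | yes | no | yes |
| Jensen–Shannon | no | no | yes | yes |
| Hellinger | no | no | no | yes |

### 6.1 Interpretation for Finite Data Sets

By Theorem 3.1(c), each "no" is visible on a finite data set if the scale is fixed. For example, there is a $\chi^2$ Gram matrix at positive distance from all Jensen–Shannon Gram matrices, however many bins these use. The situation changes if the factor may depend on the data.

**Proposition 6.1** *Let $\alpha\ne\frac12$ and let $\beta$ be finite. Every finite subset of $(\mathcal P,D_\alpha)$ embeds into $D_\beta$ with some factor.*

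**Proof:** Let $x_0=0,x_1,\dots,x_d$ be the weights that occur. Since $k_\alpha$ is strict, the $\phi(x_i)$ are isometric to affinely independent points $u_i\in\mathbb R^d$.

Let $Q_\eta(u)$ be the histogram with the $2d$ weights $(1\pm\eta u^{(l)})/2d$. The function $\eta^{-2}D_\beta(Q_\eta(u),Q_\eta(u'))^2$ extends smoothly to $\eta=0$, where it is a positive multiple of $|u-u'|^2$. The map from configurations to their squared distances is a submersion at affinely independent configurations. By the implicit function theorem there are histograms $Q_0,\dots,Q_d$ whose distances are exactly proportional to $\|\phi(x_i)-\phi(x_j)\|$.

Suppose the data occupy $n$ bins in total. In each histogram replace each of these bins, if it has weight $x_i$, by its own copy of $Q_i/n$. □

For the excluded pairs of Theorem 6.1 this construction cannot be extended to all histograms with a single factor.

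## 7 Conclusion

The metrics of Hein and Bousquet do not form a chain under isometric embedding. An embedding into a strict kernel can always be replaced by a bin-wise one. Between kernels of positive finite width the bin-wise map is holomorphic, so the width and the function $J_k$ are monotone invariants. They decide all pairs of classical metrics, and all pairs in which $|\alpha|$ is large in terms of $\beta$.

We have not decided the remaining pairs, which satisfy the conditions of Theorem 6.1(ii) but have moderate $|\alpha|$. In particular we do not know whether $D_\alpha$ embeds into $D_\beta$ for all $\alpha>\beta>\frac12$, or whether $1/\alpha+1/\beta\ge1$ is always sufficient when $\alpha<0<\beta$.
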